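\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Worst-Case Hardness of Robust Classification:\\ Membership Queries and Small Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a concept class on $\{0,1\}^n$ is PAC learnable in polynomial time and that the target concept is itself highly robust. Can a robust classifier be learned efficiently? We give negative answers from worst-case assumptions, for learners that may ask membership queries and output any circuit. Fix $\eta>0$. We first show that it is NP-hard, under randomized reductions, to beat robust risk $1/2$ against $n^\eta$ bit flips, even when the target tolerates $(1/4-\eta)n$ flips. The assumption $\NP\neq\RP$ is necessary and the constant $1/4$ is optimal. We then determine how much robustness efficient PAC learning guarantees, assuming a form of $\mathsf{FPT}\neq\mathsf{W}[1]$. If the target tolerates $n^{1-\eta}$ flips, then $O(1)$ flips can always be handled and $\omega(1)$ flips cannot. If it also tolerates random noise of constant rate, then $O(\log n)$ flips can always be handled and $\omega(\log n)$ flips cannot.
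\end{abstract}

\section{Introduction}

A classifier may be vulnerable to adversarial examples because no robust classifier exists, because the data do not identify one, or because finding one takes too long~\cite{BLPR}. Gourdeau, Kanade, Kwiatkowska and Worrell~\cite{GKKW} studied these obstacles on the boolean hypercube. On the statistical side, they showed that monotone conjunctions can be robustly learned under the uniform distribution against $O(\log n)$ bit flips and no more. On the computational side, they turned any hard PAC learning problem into a hard robust learning problem. Their reduction preserves hardness in the presence of membership queries, and they proposed such queries as a direction for further study.

In that reduction the difficulty is inherited from ordinary learning. The resulting class is easy only under special distributions, which display the label in the last bit. The assumption is also one that nobody knows how to derive from $\NP\neq\RP$, and there are formal barriers to doing so~\cite{ABX}. This leaves open how much difficulty is caused by robustness itself, and whether queries remove it.

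We study the setting in which every other obstacle is absent. The class is efficiently PAC learnable under all distributions. The target has a large \emph{margin}: it is constant on a large Hamming ball around each point in the support of the distribution. The two risks compared in~\cite{GKKW}, exact in the ball and constant in the ball, then coincide, and a polynomial sample suffices. Finally, the learner may ask for the label of any point, including any perturbed point.

\subsection{Overview of Our Contributions}

\subsubsection*{NP-Hardness with Membership Queries}

Theorem~\ref{thm:np} gives an efficiently PAC learnable class that can be robustly learned in polynomial time if and only if $\NP=\RP$. The lower bound holds for improper weak learners with membership queries, with margin $(1/4-\eta)n$ and adversarial budget $n^\eta$. The adversary adds the same vector to every input, whatever the hypothesis. At margin $(1/4+\eta)n$, by contrast, every class can be learned against linearly many flips.

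Queries pose a particular difficulty for a worst-case reduction. The reduction wants to recover a witness from the labels of perturbed points. But the learner can ask for those same labels, and the reduction must answer without the witness. We arrange for the informative points to have an address of $O(\log n)$ bits, which is a random hash of the witness. The reduction has time to try all addresses and the learner does not. A learner that nevertheless finds the address has predicted a hash of the witness, and this also suffices to recover it.

\subsubsection*{Computational Robustness Thresholds}

There are two standard ways to make a PAC learner robust. Training on all perturbations handles a constant budget. Randomized smoothing handles a logarithmic budget if the labels survive random noise. Theorem~\ref{thm:threshold} shows that neither budget can be improved by any polynomial-time algorithm. For efficiently PAC learnable classes, and learners with membership queries, our results are as follows.

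\begin{center}
\begin{tabular}{llll}
\hline
The target tolerates & Always feasible & Hard for some class & Assumption\\
\hline
$n^{1-\eta}$ flips & $O(1)$ & $\omega(1)$ & Clique Hypothesis\\
noise and $n^{1-\eta}$ flips & $O(\log n)$ & $\omega(\log n)$ & Clique Hypothesis\\
$(1/4-\eta)n$ flips & $O(\log n)$ & $n^{\eta}$ & $\NP\neq\RP$\\
$(1/4+\eta)n$ flips & $\eta n/2$ & & \\
\hline
\end{tabular}
\end{center}

The Clique Hypothesis, stated in Section~\ref{sec:def}, follows from the randomized Exponential Time Hypothesis. The second row shows that $\log n$, the statistical threshold found in~\cite{GKKW}, also arises as a computational threshold.

\subsection{Related Work on the Hardness of Robust Learning}

Bubeck et al.~\cite{BLPR} proved lower bounds in the statistical query model and under the hardness of factoring. Degwekar, Nakkiran and Vaikuntanathan~\cite{DNV} obtained linear margins from one-way functions. They also used tasks built from cosets of a linear code, as we do. Their converse, that hardness of robust learning implies one-way functions, requires a universal polynomial-time adversary. It does not apply to our adversary, which knows an NP witness. Awasthi, Dutta and Vijayaraghavan~\cite{ADV} proved NP-hardness for quadratic threshold functions when the hypothesis must be of the same form. We know of no lower bound from a worst-case assumption that allows both arbitrary hypotheses and membership queries.

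On the positive side, robust learning reduces to PAC learning if running time is ignored~\cite{MHS}, and its sample complexity is linear in the VC dimension~\cite{Mon,HS}. Local \emph{equivalence} queries turn online learners into robust ones~\cite{GKKW22}. Our classes have efficient online learners, so they separate these queries from membership queries.

Theorem~\ref{thm:np} uses Song's $n^{1-\varepsilon}$ inapproximability of the nearest codeword problem~\cite{Song}, which improves the polynomial factor of~\cite{OAI}; see also~\cite{Gao}. Theorem~\ref{thm:threshold} does not depend on that result. It needs a similar gap for words of constant weight, larger than the gaps in~\cite{BBE}, and we prove one in Appendix~\ref{app:clique}.

\section{Definition of Robust Learning with a Margin}
\label{sec:def}

We identify $\{0,1\}$ with $\F$. We write $|x|$ for Hamming weight and $B_\rho(x)$ for the Hamming ball of radius $\rho$. A \emph{pair} $(c,D)$ consists of a target $c\in\C_n$ and a distribution $D$ on $\F^n$. The two risks of~\cite{GKKW} are
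\[
\risk^E_\rho(h,c)=\Pr_{x\sim D}[\exists z\in B_\rho(x): h(z)\neq c(z)],\qquad
\risk^C_\rho(h,c)=\Pr_{x\sim D}[\exists z\in B_\rho(x): h(z)\neq c(x)].
\]

\begin{definition}
A pair $(c,D)$ has \emph{margin} $\mu$ if $c$ is constant on $B_\mu(x)$ for every $x$ in the support of $D$. Let $0<p<1/2$, and let $\xi\in\F^n$ have independent coordinates, each equal to $1$ with probability $p$. The pair has \emph{$p$-noisy margin} $\mu$ if moreover, for every such $x$, with probability at least $0.9$ the function $c$ equals $c(x)$ throughout $B_\mu(x+\xi)$.
\end{definition}

The budget $\rho$ is always assumed to be at most the margin. The two risks are then equal, and we write $\risk_\rho$. For large $n$, a margin of $3pn$ implies a $p$-noisy margin of $pn$.

A class is \emph{efficiently $\rho$-robustly learnable} on a family of pairs if some algorithm, on each pair, runs in time $\poly(n,1/\epsilon,1/\delta)$ and with probability at least $1-\delta$ outputs a circuit $h$ with $\risk_{\rho(n)}(h,c)\le\epsilon$. \emph{Efficient PAC learnability} is the case $\rho=0$, on all pairs and from random examples alone. Our lower bounds rule out a much weaker guarantee.

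\begin{definition}
\label{def:weak}
A class is \emph{weakly $\rho$-robustly learnable with queries} on a family of pairs if there are an algorithm and a polynomial $T=T(n)$ with the following property. On each pair $(c,D)$, given labelled examples from $D$ and oracle access to $c$ on all of $\F^n$, the algorithm halts within $T$ steps. With probability at least $1/T$ it outputs a circuit $h$ with $\risk_{\rho(n)}(h,c)\le 1/2-1/T$.
\end{definition}

The \emph{Clique Hypothesis} states that there is no constant $b$ such that, for every fixed $\kappa$, some randomized algorithm detects $\kappa$-cliques in $Q$-vertex graphs in time $O(Q^b)$. It is a randomized form of $\mathsf{FPT}\neq\mathsf W[1]$, and the standard reduction derives it from the randomized Exponential Time Hypothesis~\cite{CHKX}.

\section{Codes with a Hidden Short Word}
\label{sec:codes}

Both lower bounds start from the following search problem. Fix an even constant $m\ge4$. Throughout, $N$ is sufficiently large and $R=\lceil N^{1-1/m}\rceil$.

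\begin{definition}
An \emph{$(N,k)$-instance} is a triple $I=(V,\pi,\varphi)$. Here $V\subseteq\F^N$ is a subspace, $\pi\in\F^{N\times N}$, and $\varphi$ is a circuit with at most $N^2$ gates that accepts exactly one $w\in\F^N$, called the \emph{solution}. We require that $w\ne0$ and that
\begin{enumerate}
\item[(i)] some $v\in V$ has $|v|\le k$ and $\pi v=w$;
\item[(ii)] every $v\in V$ with $|v|\le 2R$ has $\pi v\in\{0,w\}$.
\end{enumerate}
\end{definition}

Think of $\pi v$ as the message carried by $v$. A few flips can add $w$ to the message, while any other change takes many.

\begin{lemma}
\label{lem:hard}
Suppose that a $\poly(N)$-time algorithm finds the solution of every $(N,k(N))$-instance with probability $1/\poly(N)$.
\begin{enumerate}
\item[(a)] If $k(N)=N^{1/m}$, then $\NP=\RP$.
\item[(b)] If $k(N)\to\infty$, then the Clique Hypothesis fails.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hard}. Condition (ii) gives no way to correct errors efficiently. We need a decoder in order to define a robust target. It must work without being told $w$, so that we can answer queries. The next lemma supplies one. Products of codes and symmetry constraints are familiar from hardness of approximation~\cite{ABSS,AK}. Here they ensure that whenever the short word obstructs decoding, the received word reveals $w$.

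\begin{lemma}
\label{lem:decode}
From an $(N,k)$-instance $I$ one can compute in polynomial time a subspace $V_m\subseteq\F^{N^m}$ and a linear map $\pi_m:V_m\to\F^N$ such that:
\begin{enumerate}
\item Some $v^*\in V_m$ has $|v^*|\le k^m$ and $\pi_m v^*=w$.
\item A deterministic polynomial-time algorithm $\Dec$, given $I$ and $z+e$ with $z\in V_m$ and $|e|\le N^{m-2}$, returns $\pi_m z$ or $\pi_m z+w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $Y\in\F^{N\times N}$ \emph{valid} if its columns lie in $V$ and $\pi Y$ is symmetric. Put $V_1=V$ and $\pi_1=\pi$. View $z\in\F^{N^j}$ as $N$ blocks $z_1,\dots,z_N$. Let $z\in V_j$ if all blocks lie in $V_{j-1}$ and the matrix $Y$ with rows $\pi_{j-1}z_i$ is valid. In that case put $\pi_jz=\diag(\pi Y)$. All these conditions are linear.

For part 1, take $v$ as in (i). Inductively, $v^{\otimes j}$ has $Y=vw^\top$ and $\pi Y=ww^\top$, whose diagonal is $w$. So $v^*=v^{\otimes m}$ will do.

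For part 2 we construct decoders $\Dec_j$ that may return a failure symbol $\bot$. On input $z+e$ with $z\in V_j$, call an output \emph{good} if it lies in $\pi_jz+\{0,w\}$. We prove two statements by induction.
\begin{itemize}
\item[(D)] If $|e|<R^{j}$, the output is good or $\bot$.
\item[(C)] If $|e|<R^{j-1}$, the output is good.
\end{itemize}
This suffices because $R^{m-1}>N^{m-2}$. Let $\Dec_1(x)=\pi x$ for $x\in V$, and $\bot$ otherwise. Then (D) follows from (ii), and (C) is trivial.

For $j>1$, run $\Dec_{j-1}$ on each block. Call row $i$ \emph{erased} if the result is $\bot$, and otherwise denote the result by $Y'_i$. Return $\bot$ if more than $R$ rows are erased. Otherwise list the following candidates for $w$.
\begin{enumerate}
\item[(1)] The vectors $\sum_i q_iY'_i$, for $q$ in a basis of the words of $V^\perp$ that vanish on the erased rows.
\item[(2)] The vectors $\pi v$, for $v$ in a basis of the words of $V$ supported on the erased rows.
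\item[(3)] If some matrix with columns in $V$ agrees with $Y'$ on the unerased rows, choose one, $Y^0$. List the columns of $S=\pi Y^0+(\pi Y^0)^\top$ and their pairwise sums.
\end{enumerate}
Put $W=\{0,w\}$ if $\varphi$ accepts a candidate, which must then be $w$, and $W=\{0\}$ otherwise. By linear algebra, look for a valid $Y''$ with $Y''_i\in Y'_i+W$ for all unerased $i$. Return $\diag(\pi Y'')$, or $\bot$ if there is no such matrix.

\emph{Proof of (D).} Fewer than $R$ blocks contain $R^{j-1}$ or more errors. Suppose $Y''$ is found. Then $Z=Y+Y''$ is valid, and all but at most $2R$ of its rows lie in $\{0,w\}$. Take any $\ell$ with $\ip{\ell}{w}=0$. The word $Z\ell\in V$ has weight at most $2R$, so $\pi Z\ell\in\{0,w\}$. Since $\pi Z$ is symmetric and we work over $\F$,
\[
\ip{\diag(\pi Z)}{\ell}=\ell^\top\pi Z\ell=0 .
\]
This holds for all such $\ell$. Hence $\diag(\pi Z)\in\{0,w\}$ and the output is good.

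\emph{Proof of (C).} Now every block has fewer than $R^{j-1}$ errors, and fewer than $R$ blocks have $R^{j-2}$ or more. So fewer than $R$ rows are erased, and $Y'_i=Y_i+\zeta_iw$ on the others, for some bits $\zeta_i$. By (D) it is enough to show that $Y''$ exists. If $w$ is a candidate, $Y$ itself qualifies.

Suppose that $w$ is not a candidate. The vectors in (1) equal $\ip{q}{\zeta}w$, so all these inner products vanish. Thus $\zeta$ is the restriction of some $v\in V$, and $Y^0$ exists. The columns of $Y^0+Y+vw^\top$ lie in $V$ and are supported on the erased rows. The vectors in (2) lie in $\{0,w\}$ by (ii), so they are all zero. Therefore $\pi Y^0=\pi Y+uw^\top$ with $u=\pi v$, and $S=uw^\top+wu^\top$. If $S\neq0$, its column space is the two-dimensional span of $u$ and $w$, and $w$ would appear in (3). Hence $S=0$, and $Y^0$ qualifies.
\end{proof}

\section{Computational Hardness with Membership Queries}
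\label{sec:mq}

We now turn instances into learning problems. The construction has one free component, an outer encoding, which we choose differently in each application.

\paragraph{Construction of $\C$.}
Put $M=4N^m$ and $\theta=N^{m-3}/3$. For an instance $I$, a vector $r\in\F^N$ and $z\in V_m$, define $\psi(I,r,z)\in\F^M$ as follows. Write $(I,r)$ in $N^3$ bits and repeat each bit $N^{m-3}$ times. Then append $z$ and pad with zeros.

An \emph{outer encoding} is a linear map $E:\F^M\to\F^n$ together with a left inverse $E^*:\F^n\to\F^M$, which need not be linear. Both maps are computable in polynomial time, and $n=n(N)$ is strictly increasing and polynomially bounded. The encoding has \emph{stretch} $\lambda$ if $|Ey|\le\lambda|y|$ for all $y$. We say that $x\in\F^n$ is \emph{close to} $y\in\F^M$ if $|E^*(x)+y|\le\theta$.

Every $x\in\F^n$ has two features $a(x),r(x)\in\F^N$. To compute them, read $I$ and $r(x)$ from $E^*(x)$ by majority vote. Then run $\Dec$ on the next $N^m$ bits to get $a(x)$. If $I$ is malformed or $\Dec$ returns $\bot$, put $a(x)=0$. This takes polynomial time for every $x$. The class $\C_n$ consists of the functions
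\[
c_U(x)=\ip{a(x)}{r(x)}+\mathbf 1\big[(a(x),r(x))\in U\big],
\]
where $U$ is an affine subspace of $\F^{2N}$, possibly empty. At other input lengths the class is empty.

This class is efficiently and properly PAC learnable by the closure algorithm~\cite{HSW}. An example has its features in $U$ exactly when its label differs from $\ip{a(x)}{r(x)}$. The affine hull of these features gives a consistent hypothesis, and Occam's razor~\cite{BEHW} applies because $\log|\C_n|=O(N^2)$. Run online, the same algorithm makes at most $2N+1$ mistakes.

\paragraph{The hard pairs.}
Let $I$ have solution $w$, and let $K\in\F^{j\times N}$ for some $j$. The distribution $D_{I,K}$ outputs $E\psi(I,r,z)$, where $r$ is uniform and $z$ is independent and uniform in $\{z\in V_m:K\pi_mz=0\}$. The target is $c_{I,K}=c_U$ with
\[
U=\{(a,r): Ka=Kw,\ \ip{w}{r}=1\}.
\]
We call $(c_{I,K},D_{I,K})$ a \emph{hard pair} if $Kw\neq0$. The vector $Kw$ is the address mentioned in the introduction.

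\begin{lemma}
\label{lem:margin}
If $Kw\ne0$, $K\pi_mz=0$ and $x$ is close to $\psi(I,r,z)$, then $c_{I,K}(x)=\ip{\pi_mz}{r}$.
\end{lemma}

\begin{proof}
The majority votes recover $I$ and $r$. By Lemma~\ref{lem:decode}, $a(x)$ is $\pi_mz$ or $\pi_mz+w$. In the first case $Ka(x)=0\neq Kw$, and the indicator vanishes. In the second case the indicator equals $\ip wr$, which cancels the extra term in $\ip{a(x)}{r}$.
\end{proof}

The following proposition is the main step. Its first case uses the principle that a short list containing a hash of a witness is enough to find the witness; compare~\cite{Siv}.

\begin{proposition}
\label{prop:reduction}
Suppose that the hard pairs have margin $\rho(n)$ and that $\C$ is weakly $\rho$-robustly learnable with queries on them. Then $(N,k)$-instances with $\lambda k^m\le\rho(n)$ can be solved in time $\poly(N)$ with probability $1/\poly(N)$.
\end{proposition}

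\begin{proof}
Let $T$ be as in Definition~\ref{def:weak}, and put $j=\lceil\log_2(8T^2)\rceil$. Note that $n$ and $T$ do not depend on $j$. Given $I$ and $K\in\F^{j\times N}$, define the \emph{simulated run} of the learner as follows. Examples are drawn from $D_{I,K}$ and labelled $\ip{\pi_mz}{r}$. A query $x$ is answered by $\ip{a(x)}{r(x)}$. The run is stopped after $T$ steps. None of this requires $w$.

Call a query $x$ a \emph{hit} if $Ka(x)=Kw$. When $Kw\neq0$, the simulated run agrees with a true run on the hard pair until the first hit. Let $\beta$ be the probability that the simulated run contains a hit, for uniformly random $K$. In each of two cases we build a predictor for $\ip wr$ on uniform $r$.

\paragraph{Case 1: $\beta\ge 1/(2T)$.}
Given $r$, choose a uniform nonzero $\tau\in\F^j$, and choose $K$ uniformly subject to $K^\top\tau=r$. Perform the simulated run and pick $i\in[T]$ uniformly. Let $a$ be the feature $a(x)$ of the $i$th query, or $0$ if there is none. Predict $\ip ar$.

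For uniform $r$, the matrix $K$ is uniform and independent of $\tau$. Hence $\tau$ is independent of $(K,a)$. The prediction is correct exactly when $\ip{\tau}{K(a+w)}=0$. With probability at least $1/(2T^2)$ we have $K(a+w)=0$, and then it is certainly correct. Otherwise it is correct with probability $(2^{j-1}-1)/(2^j-1)\ge1/2-2^{-j}$. The overall success probability is at least
\[
\frac12+\frac1{4T^2}-2^{-j}\ \ge\ \frac12+\frac1{8T^2}.
\]

\paragraph{Case 2: $\beta<1/(2T)$.}
Choose $K$ uniformly and perform one simulated run. With probability at least $(1-2^{-j})/T-\beta\ge1/(4T)$, we have $Kw\ne0$ and the output $h$ satisfies $\risk_\rho(h,c_{I,K})\le1/2-1/T$. Assume that this happens.

Replacing $z$ by $z+v^*$ adds a fixed vector of weight at most $\lambda k^m\le\rho$ to $E\psi(I,r,z)$. So for $r,z$ drawn as in $D_{I,K}$,
\begin{equation}
\label{eq:shift}
\Pr\big[h(E\psi(I,r,z+v^*))=\ip{\pi_mz}{r}\big]\ge\frac12+\frac1T .
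\end{equation}
For $t\in\F^j$ let $Z_t=\{z'\in V_m:K\pi_mz'=t\}$. The word $z'=z+v^*$ is uniform in $Z_{Kw}$, and $\pi_mz=\pi_mz'+w$. For each of the at most $16T^2$ nonempty sets $Z_t$, consider the predictor that draws $z'\in Z_t$ uniformly and returns
\[
h(E\psi(I,r,z'))+\ip{\pi_mz'}{r}.
\]
By \eqref{eq:shift}, the predictor with $t=Kw$ returns $\ip wr$ with probability at least $1/2+1/T$.

\medskip
The algorithm builds the predictors of both cases. It applies the Goldreich--Levin algorithm (Appendix~\ref{app:tools}) to each, and tests every resulting vector with $\varphi$. It finds $w$ with probability at least $1/(8T)$.
\end{proof}

To reach a linear margin we use the following outer encoding, constructed in Appendix~\ref{app:mq}.

\begin{lemma}
\label{lem:outer}
For every $0<\eta<1/4$ there is an outer encoding of stretch $O(N^{90})$ such that, for all $y$, every point of $B_{(1/4-\eta)n}(Ey)$ is close to $y$.
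\end{lemma}

\begin{theorem}
\label{thm:np}
For every $0<\eta<1/4$ there is an efficiently and properly PAC learnable class $\C$ for which the following are equivalent. In (2) and (3), learning is on the pairs with margin $(1/4-\eta)n$.
\begin{enumerate}
\item[(1)] $\NP=\RP$.
\item[(2)] $\C$ is efficiently $(1/4-\eta)n$-robustly learnable from random examples.
\item[(3)] $\C$ is weakly $n^\eta$-robustly learnable with queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m\ge92/\eta$ and the encoding of Lemma~\ref{lem:outer}. Clearly (2) implies (3).

Assume (3). The hard pairs have margin $(1/4-\eta)n$ by Lemmas~\ref{lem:margin} and~\ref{lem:outer}. For $k=N^{1/m}$ we have $\lambda k^m=O(N^{91})\le n^\eta$. Proposition~\ref{prop:reduction} and Lemma~\ref{lem:hard}(a) now give (1).

Assume (1). Then the polynomial hierarchy lies in $\mathsf{BPP}$~\cite{Zac}. Given a sample, we seek a concept that takes each example's label throughout the ball around that example. The target is such a concept. Finding one is a $\Sigma_2^p$ search problem, so it can be done in randomized polynomial time. A fixed concept with robust risk above $\epsilon$ passes this test on $s$ examples with probability at most $e^{-\epsilon s}$. Thus $s=\lceil\epsilon^{-1}\ln(|\C_n|/\delta)\rceil$ examples suffice, which proves (2).
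\end{proof}

The last paragraph applies to every class of polynomial-size circuits. No such class can therefore be hard under an assumption weaker than $\NP\neq\RP$. The constant $1/4$ cannot be increased either, as we prove in Appendix~\ref{app:mq}.

\begin{proposition}
\label{prop:quarter}
For every $\eta>0$, every class is efficiently $(\eta n/2)$-robustly learnable from random examples on the pairs with margin $(1/4+\eta)n$.
\end{proposition}

\section{Computational Robustness Thresholds}
\label{sec:threshold}

The adversary in Theorem~\ref{thm:np} flips $n^\eta$ bits. We now find the smallest budgets at which PAC learning and robust learning can differ.

\subsection{Hardness against Weak Adversaries}

\begin{theorem}
\label{thm:threshold}
Assume the Clique Hypothesis, and fix $0<\eta<1$ and $0<p<1/2$. There are efficiently and properly PAC learnable classes $\C$ and $\C'$ such that:
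\begin{enumerate}
\item For every $\rho=\omega(1)$, the class $\C$ is not weakly $\rho$-robustly learnable with queries on the pairs with margin $n^{1-\eta}$.
\item For every $\rho=\omega(\log n)$,, the class $\C'$ is not weakly $\rho$-robustly learnable with queries on the pairs with $p$-noisy margin $n^{1-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m\ge4/\eta$. For $\C$, let $E$ and $E^*$ be the identity, so that $\lambda=1$. By Lemma~\ref{lem:margin}, the hard pairs have margin $\theta\ge n^{1-\eta}$.

For $\C'$, let $E$ repeat each bit $\lambda=\lceil C_p\log M\rceil$ times, and let $E^*$ take majorities. By Hoeffding's inequality we can choose the constant $C_p$ so that the noise spoils each majority with probability at most $1/(10M)$. With probability at least $0.9$ it spoils none. A further $\theta$ flips spoil at most $\theta$ majorities. So the hard pairs have $p$-noisy margin $\theta\ge n^{1-\eta}$.

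In both cases $k(N)=(\rho(n)/\lambda)^{1/m}$ tends to infinity. By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:hard}(b), a weak learner would refute the Clique Hypothesis.
\end{proof}

\subsection{Robust Learnability below the Thresholds}

The matching algorithms are standard. They are data augmentation and a discrete form of randomized smoothing~\cite{LAG,CRK}.

\begin{proposition}
\label{prop:upper}
Let $\C$ be efficiently PAC learnable.
\begin{enumerate}
\item For $\rho=O(1)$, it is efficiently $\rho$-robustly learnable on the pairs with margin $\rho$.
\item For fixed $p$ and $\rho=O(\log n)$, it is efficiently $\rho$-robustly learnable, using membership queries, on the pairs with $p$-noisy margin $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, replace each example $x$ by a uniform point of $B_\rho(x)$, keeping its label. Learn to error $\epsilon/|B_\rho(0)|$ under the resulting distribution. The robust risk is then at most $\epsilon$.

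For part 2, use queries to label the points $x+\xi$, and learn $h_0$ with error at most $\epsilon p^\rho/10$ on them. Outside a set of $x$ of measure $\epsilon$, we have $\Pr_\xi[h_0(x+\xi)\neq c(x+\xi)]\le p^\rho/10$. Fix such an $x$ in the support and any $z\in B_\rho(x)$. The density of $z+\xi$ is at most $p^{-\rho}$ times that of $x+\xi$. So $h_0(z+\xi)=c(z+\xi)$ with probability at least $0.9$. By the noisy margin, $c(z+\xi)=c(x)$ with probability at least $0.9$.

Draw $O(n+\log(1/\delta))$ noise vectors $\xi_i$ once, and let $h(z)$ be the majority of the values $h_0(z+\xi_i)$. By Hoeffding's inequality and a union bound over $z$, with probability at least $1-\delta$ this is correct on all the balls considered.
\end{proof}

\section{Conclusion}

Robustness is a source of computational hardness in its own right. The hardness follows from worst-case assumptions, occurs in classes that are easy to PAC learn under every distribution, and survives membership queries. For targets that tolerate $n^{1-\eta}$ flips it begins at the first budget that brute force cannot handle. If the target also tolerates noise, it begins at the first budget that smoothing cannot handle.

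We leave two questions open. At linear margins below $n/4$ our bounds do not match: $O(\log n)$ flips are feasible, and we prove hardness only for $n^\eta$. Our classes are also built for the reduction, and we do not know whether the same thresholds hold with queries for familiar classes such as low-degree polynomial threshold functions.

\appendix
\section*{Appendix}

\section{Results Used}
\label{app:tools}

\paragraph{Goldreich--Levin~\cite{GL}.}
Suppose that a possibly randomized oracle returns $\ip wr$ with probability at least $1/2+\gamma$ for uniform $r\in\F^N$. Then in time $\poly(N,1/\gamma)$ one can compute a list that contains $w$ with probability at least $1/2$.

\paragraph{Valiant--Vazirani~\cite{VV}.}
Suppose that a polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with inverse polynomial probability. Then $\NP=\RP$.

\paragraph{Song~\cite{Song}.}
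For every fixed $0<\varepsilon<1$, a polynomial-time reduction maps a formula to a linear code $C\subseteq\F^L$, a vector $t$ and an integer $b$. The distance from $t$ to $C$ is at most $b$ if the formula is satisfiable, and exceeds $L^{1-\varepsilon}b$ otherwise.

\paragraph{Gabber--Galil~\cite[Theorem 8.2]{HLW}.}
For every square $M$ there is an explicit $8$-regular multigraph on $M$ vertices whose averaging operator has norm at most $5\sqrt2/8<0.9$ on functions of mean zero.

\paragraph{Forney~\cite{For}.}
For fixed $0<\eta<1/4$, concatenating Reed--Solomon and Hadamard codes gives linear codes $\F^d\to\F^\ell$ with $\ell=O(d^2)$ and relative distance at least $(1-\eta)/2$. A codeword within relative distance $1/4-\eta/2$ of a given word, if there is one, can be found in polynomial time.

\section{Proofs from Section~\ref{sec:codes}}
\label{app:hard}

A \emph{marked code} is a binary linear code $V$ with a linear functional $s:V\to\F$. Its \emph{cost} is the least weight of a word with $s(v)=1$, or $\infty$ if there is none.

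\subsection{A Gap for Words of Constant Weight}
\label{app:clique}

A \emph{constraint system} has variables $y_1,\dots,y_\kappa$ with values in $[Q]$ and a list of forbidden pairs $(y_a=u,\ y_b=v)$, where $a=b$ is allowed. The $\kappa$-clique problem is a special case.

\begin{lemma}
\label{lem:gap}
Fix integers $t,\kappa\ge1$ and let $Q$ be large. There is a randomized reduction from constraint systems to marked codes of length at most $Q^{t+5}$. It runs in time $O(Q^b)$, where $b$ depends only on $t$. With probability $1-o(1)$ its random choices are such that every satisfiable system has cost at most a constant $k_0(\kappa,t)$, and every unsatisfiable system has cost at least $Q^{t-1}$.
\end{lemma}

The idea is to add variables that hash pairs of earlier variables. When each variable takes few values, a product of two indicators can be replaced by a sum of indicators of hashes. A calculation of constant degree can then keep track of all $\kappa$ variables. Decoding from short consistent lists is in the spirit of~\cite{GRS}, and the passage from expansion to linear independence is as in~\cite{Sie}.

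\begin{proof}
Put $L=\lceil Q^{1-1/t}\rceil$ and $\Delta=6t$. Choose independent uniform functions $H_1,\dots,H_\Delta:[Q]^2\to[Q]$. For $P\subseteq[Q]^2$ let $\Gamma(P)=\{(\sigma,H_\sigma(p)):\sigma\in[\Delta],\ p\in P\}$. With probability $1-o(1)$,
\begin{equation}
\label{eq:expand}
|\Gamma(P)|>\Delta|P|/2\qquad\text{whenever }1\le|P|\le2L .
\end{equation}
To see this, expose the $\Delta|P|$ values one at a time. Each repeats an earlier element of $\Gamma(P)$ with probability at most $4Q^{-1/t}$. So $P$ fails with probability at most $2^{\Delta|P|}(4Q^{-1/t})^{\Delta|P|/2}=(4^\Delta Q^{-3})^{|P|}$. There are at most $Q^{2i}$ sets of size $i$, and a union bound applies. Assume \eqref{eq:expand} from now on.

\paragraph{The code.}
Let $\X_0=\{y_1,\dots,y_\kappa\}$. Obtain $\X_{i+1}$ from $\X_i$ by adding a new variable $z_{\sigma,x,x'}$ for all $\sigma\in[\Delta]$ and $x,x'\in\X_i$. The set $\X=\X_{t(\kappa+3)}$ has constant size. We work with functions $[Q]^\X\to\F$. An \emph{atom} is an indicator $[x=u]$. A \emph{monomial} of degree at most $d$ is a product of at most $d$ atoms.

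Consider the linear functionals $\Lambda$ on the span of the monomials of degree at most $t+4$ that vanish on each such monomial containing either
\begin{itemize}
\item a forbidden pair $[y_a=u][y_b=v]$, or
\item a triple $[x=u][x'=u'][z_{\sigma,x,x'}=v]$ with $v\neq H_\sigma(u,u')$.
\end{itemize}
The codeword of $\Lambda$ lists its values on the products of all ordered $(t+4)$-tuples of atoms, repetitions allowed. These values determine $\Lambda$, since atoms are idempotent and $\sum_u[x=u]=1$. The mark is $\Lambda(1)$. The length is $(|\X|Q)^{t+4}\le Q^{t+5}$. The monomials on distinct variables that avoid the value $Q$ form a basis of the domain of $\Lambda$. So the code can be computed by linear algebra in time $Q^{O(t)}$.

A satisfying assignment extends to $\X$ by evaluating the hashes. Evaluation at this extension is a functional with mark $1$ and weight $k_0=|\X|^{t+4}$. For the rest of the proof, suppose that the system is unsatisfiable and that $\Lambda(1)=1$.

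\paragraph{Claim.}
Let $j'=j+\kappa+3\le t(\kappa+3)$. Let $\alpha$ be a monomial of degree at most $t-1$, and $f$ a monomial of degree at most $4$ on $\X_j$, with $\Lambda(\alpha f)=1$. For $x\in\X_{j'}$, let $S_x$ be the set of $u$ such that $\Lambda(\alpha[x=u]f')=1$ for some monomial $f'$ of degree at most $4$ on $\X_{j'}$. Then $|S_x|>L$ for some $x$.

\medskip
Starting from $\alpha=f=1$ and applying the claim $t$ times, we obtain a tree of depth $t$ with more than $L$ children at each internal node. Its leaves are distinct sequences of $t$ atoms. Each extends to a $(t+4)$-tuple on which $\Lambda$ is $1$. The weight is thus at least $L^t\ge Q^{t-1}$, as required.

\emph{Proof of the Claim.}
Suppose that $|S_x|\le L$ for all $x\in\X_{j'}$. Write $\Lambda_\alpha(g)=\Lambda(\alpha g)$. Let $\Fc_i$ be the span of the atoms on $\X_i$, which contains $1$. We first show that for $i<j'$ and $g,g'\in\Fc_i$ there is an element $g*g'\in\Fc_{i+1}$ with
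\begin{equation}
\label{eq:star}
\Lambda_\alpha(gg'\chi)=\Lambda_\alpha((g*g')\chi)\qquad\text{for every product $\chi$ of two elements of }\Fc_{j'} .
\end{equation}
By linearity we may take $g=[x=u]$ and $g'=[x'=u']$, and check \eqref{eq:star} for monomials $\chi$. Abbreviate $z_{\sigma,x,x'}$ to $z_\sigma$, and let
\[
P=\{p\in[Q]^2: H_\sigma(p)\in S_{z_\sigma}\text{ for all }\sigma\}.
\]
We have $|\Gamma(P)|\le\Delta L$, so $|P|<2L$ by \eqref{eq:expand}. By \eqref{eq:expand} again, every nonempty subset of $P$ covers some $(\sigma,v)$ exactly once. The incidence vectors of the sets $\Gamma(\{p\})$, for $p\in P$, are therefore linearly independent. So there are functions $F_\sigma:[Q]\to\F$ with
\[
\sum_\sigma F_\sigma(H_\sigma(p))=\mathbf 1[p=(u,u')]\qquad\text{for all }p\in P.
\]
Put $g*g'=\sum_{\sigma,v}F_\sigma(v)[z_\sigma=v]$. For $p\in[Q]^2$ let $\delta_p=[x=p_1][x'=p_2]$, so that $\sum_p\delta_p=1$. By the constraints on triples, $\Lambda_\alpha(\delta_p\chi[z_\sigma=v])$ is zero for $v\ne H_\sigma(p)$. It therefore equals $\Lambda_\alpha(\delta_p\chi)$ for $v=H_\sigma(p)$. In particular, $\Lambda_\alpha(\delta_p\chi)=0$ for $p\notin P$, by the definition of $S_{z_\sigma}$. Hence
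\[
\Lambda_\alpha((g*g')\chi)=\sum_p\Lambda_\alpha(\delta_p\chi)\sum_\sigma F_\sigma(H_\sigma(p))=\Lambda_\alpha(\delta_{(u,u')}\chi),
\]
which proves \eqref{eq:star}.

We now construct a satisfying assignment. Three applications of \eqref{eq:star} turn $f$ into $G_0\in\Fc_{j+3}$ with $\Lambda_\alpha(G_0)=1$. For $i=1,\dots,\kappa$, choose an atom $e_i=[y_i=u_i]$ with $\Lambda_\alpha(G_{i-1}e_i)=1$. This is possible because the atoms on $y_i$ sum to $1$. Put $G_i=G_{i-1}*e_i\in\Fc_{j+3+i}$, so that $\Lambda_\alpha(G_i)=1$. By induction on $i$,
\begin{equation}
\label{eq:pinned}
\Lambda_\alpha\big(G_i(1+e_a)g\big)=0\qquad\text{for all }1\le a\le i\text{ and }g\in\Fc_{\kappa-i}.
\end{equation}
Indeed, by \eqref{eq:star} the left side equals $\Lambda_\alpha(G_{i-1}e_i(1+e_a)g)$. For $a=i$ this is zero because $e_i(1+e_i)=0$. For $a<i$ it equals $\Lambda_\alpha(G_{i-1}(1+e_a)(e_i*g))$, which is zero by induction since $e_i*g\in\Fc_{\kappa-i+1}$.

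For any $a,b$ we have $1=(1+e_a)+(1+e_b)e_a+e_ae_b$. Multiplying by $G_\kappa$ and using \eqref{eq:pinned} gives $\Lambda_\alpha(G_\kappa e_ae_b)=1$. So no pair $e_ae_b$ is forbidden, and $(u_1,\dots,u_\kappa)$ satisfies the system. This contradiction proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Both parts use the same way of combining marked codes. Suppose that a search problem has a unique solution $y^*\in\Sigma^\kappa$. Suppose also that for each $(i,u)\in[\kappa]\times\Sigma$ we have a marked code $(V_{iu},s_{iu})$, of cost at most $k_0$ if $u=y_i^*$ and more than $2R$ otherwise. Let their total length be at most $N$.

Let $V$ consist of the tuples $v=(v_{iu})$ for which $\sum_us_{iu}(v_{iu})$ does not depend on $i$. Let $\pi v$ list the bits $s_{iu}(v_{iu})$. Let $w$ be the indicator vector of $\{(i,y^*_i):i\in[\kappa]\}$. Pad all vectors with zeros to length $N$, and let $\varphi$ check that its input encodes a solution in this way.

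Combining the $\kappa$ cheap words gives (i) with $k=\kappa k_0$. If $|v|\le2R$, then $s_{iu}(v_{iu})=0$ for all $u\ne y_i^*$, and the remaining $\kappa$ bits are equal. This gives (ii).

\paragraph{Part (a).}
Take a uniquely satisfiable formula on $\kappa$ variables, and put $\varepsilon=1/(4m)$. For each $i$ and $u\in\{0,1\}$, apply Song's reduction to the formula with $y_i=u$ imposed. If $t\in C$, $b=0$ or $b\ge L^\varepsilon$, then satisfiability can be read off, and we use a trivial marked code of cost $1$ or $\infty$. Otherwise mark $C+\{0,t\}$ by the coefficient of $t$. Its cost is at most $L^\varepsilon$ in the satisfiable case and exceeds $L^{1-\varepsilon}$ in the other.

Cost is multiplicative under tensor products. For the lower bound, take a matrix of mark $1$ in the product code. The marks of its rows form a word of mark $1$ in the first code. Each row in the support of that word has mark $1$ in the second code.

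Choose a polynomially bounded $L_*$ such that $L_*^\varepsilon$ exceeds every $L$, the size of the formula, and $2\kappa$. Replace each nontrivial code by its largest tensor power of length at most $L_*$. That length is at least $L_*^{1-\varepsilon}$. The costs are now at most $L_*^{\varepsilon}$ or at least $L_*^{1-2\varepsilon}$. Put $N=2\kappa L_*\le L_*^{1+\varepsilon}$. Since $(1+\varepsilon)(1-1/m)<1-2\varepsilon$, the large costs exceed $2R$. Also $k\le L_*^{2\varepsilon}\le N^{1/m}$. The assumed algorithm therefore finds the satisfying assignment with inverse polynomial probability, and $\NP=\RP$.

\paragraph{Part (b).}
Fix $\kappa$ and take a satisfiable constraint system. We first isolate a solution, in the manner of~\cite{VV}. For each $i$ in turn, choose $d_i$ uniformly from $\{1,\dots,\lceil\log_2Q\rceil+1\}$. Keep each value of $y_i$ independently with probability $2^{-d_i}$, and forbid the others.

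Let $A_i$ be the set of values that $y_i$ takes in the solutions surviving the earlier rounds. If $A_i\neq\emptyset$, then one choice of $d_i$ has $2^{d_i-2}<|A_i|\le2^{d_i-1}$. For that choice, exactly one element of $A_i$ is kept with probability at least $1/8$. So a unique solution remains with probability $\Omega((\log Q)^{-\kappa})$.

Apply Lemma~\ref{lem:gap} with $t=8m$ to each of the $\kappa Q$ systems obtained by imposing $y_i=u$. Use the same random choices for all of them. The total length is at most $N=Q^{t+7}$. Since $(t+7)(1-1/m)<t-1$, the large costs exceed $2R$. The weight $\kappa k_0$ is a constant, so it is at most $k(N)$ for large $Q$.

The assumed algorithm thus finds a solution with probability $Q^{-O(1)}$ in time $Q^{O(1)}$, where neither exponent depends on $\kappa$. Repeating it and checking its answers refutes the Clique Hypothesis.
\end{proof}

\section{Proofs from Section~\ref{sec:mq}}
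\label{app:mq}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
We use distance amplification by expanders~\cite{AEL}, with weighted voting. Put $\beta=\theta/M=1/(12N^3)$. The number $M$ is a square because $m$ is even. Take the $i$th power of the Gabber--Galil graph, for the least $i$ with $0.9^i\le\eta\sqrt\beta$. Since $8<0.9^{-20}$, its degree is $d=8^i=O(\beta^{-10})=O(N^{30})$.

The word $Ey$ has one block for each vertex. The block encodes the $d$ bits of $y$ at the neighbours of that vertex, using the code of Appendix~\ref{app:tools}. Thus $n=M\ell$, and the stretch is $d\ell=O(N^{90})$.

Put $\tau=1/4-\eta/2$. To compute $E^*$, decode each block. If a codeword is found at relative distance $\sigma\le\tau$, the block casts a vote of weight $\tau-\sigma$ for each of its $d$ decoded bits. Each bit is then set by weighted majority.

Let $e_j$ be the fraction of errors in block $j$, and count incorrect votes negatively. If $e_j\le\tau$, each vote of the block is worth $\tau-e_j$. If $e_j>\tau$, the block either abstains or finds a codeword with $\sigma\ge2\tau-e_j$. In all cases each vote is worth at least $\tau-e_j$. So a bit is recovered whenever the average of $e_j$ over its neighbours is below $\tau$.

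The $e_j$ have mean at most $\tau-\eta/2$ and variance at most $1/4$. Their neighbourhood averages have the same mean and variance at most $\eta^2\beta/4$. By Chebyshev's inequality, at most $\beta M=\theta$ bits are decoded incorrectly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quarter}]
Write points as $\pm1$ vectors and put $\rho=\eta n/2$. Let $X_b$ be the union of the $\rho$-balls around the support points with label $b$. Support points with different labels are at distance at least $(1/2+2\eta)n-1$. So $\ip uv\le-\eta n$ for all $u\in X_0$ and $v\in X_1$, once $n$ is large. The inequality extends to the convex hulls, and gives $\|u-v\|_2^2\ge-4\ip uv\ge4\eta n$.

All points have norm $\sqrt n$. The perceptron algorithm, with an extra constant coordinate $\sqrt n$, therefore makes $O(1/\eta)$ updates on any sequence from $X_0\cup X_1$. Given an example $x$, the point of $B_\rho(x)$ that is worst for the current halfspace can be found by sorting. We update on that point if it is misclassified. This gives an efficient online learner with $O(1/\eta)$ mistakes in the robust loss. The usual online-to-batch conversion~\cite{Lit} completes the proof.
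\end{proof}

\end{document}
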